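\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Learning Bijective Causal Models from Three Domains\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much data is needed to learn a causal model whose mechanisms are bijective in the noise and shared by several domains, when only the noise distributions change. Consider $d$ bounded variables with $s$-smooth mechanisms, densities bounded away from zero, and Markov blankets of size at most $k$. We show that $n$ samples from each of three domains give every mechanism with uniform error $O\big((\log(nd)/n)^{s/(2s+k+1)}\big)$, in time $(nd)^{O(k)}$. The diagram is unknown. We assume no faithfulness, genericity or minimum edge strength, and our variability condition concerns the noise distributions alone. We prove a lower bound of the same form with $\log d$ in place of $\log(nd)$. It shows that not knowing the diagram costs exactly one dimension in the rate. For unbounded variables with edges of fixed strength, five domains and $O(\log d)$ samples recover the diagram, while the corresponding statement for four domains is false.
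\end{abstract}

\section{Introduction}

A causal model is of use only if it can be learned from a limited amount of data. One observational distribution determines the causal diagram up to Markov equivalence, provided that faithfulness holds. Faithfulness is generic, but near-violations are common \citep{uhler}, and they prevent uniformly consistent inference about causal effects \citep{robins}. An identifiability theorem with a small set of exceptions therefore does not imply that any given sample size is enough.

Data from several domains can reveal more. \citet{jsk} study bijective generation mechanisms (BGM), introduced by \citet{nasr}, when the mechanisms are invariant and the noise distributions vary. They give a sound test for rejecting a candidate parent set. They leave completeness open, and list among the limitations a sample size exponential in the dimension and an expensive search. Nonlinear ICA identifies such models from a number of domains linear in $d$ \citep{hst,monti}. \citet{mont} shows that three domains suffice for Gaussian noise, and asks for an efficient algorithm in high dimensions. \citet{ml} remove Gaussianity. They assume faithfulness and a variability condition on the scores of the observed variables, which involves the mechanisms, and their algorithm is correct in the population limit. Finite-sample guarantees are known for other classes: nonparametric models with a condition on residual variances \citep{gda}, Gaussian models with equal variances \citep{gta}, and linear latent models \citep{lja}. We know of no sample complexity bound or minimax rate for multi-domain discovery under BGM.

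\subsection*{Contribution}
Our main result is the minimax rate for learning a bijective model on $[0,1]^d$ with an unknown diagram, together with an algorithm that attains it from three domains (Theorems~\ref{thm:main} and~\ref{thm:lower}). The two bounds agree up to a constant when $d\ge n^{\alpha}$ for a fixed $\alpha>0$, and up to a logarithm otherwise. With high probability the algorithm reports no false or reversed edge, however weak the true edges are. It rests on a stability inequality that holds for every mechanism in the class, with a constant free of $d$ (Theorem~\ref{thm:stab}). A different argument treats variables on the whole real line with five domains (Theorem~\ref{thm:five}).

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:id} states the identification results, Section~\ref{sec:alg} the algorithms and their guarantees, and Section~\ref{sec:lower} the lower bound. All proofs are in the appendix.

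\section{Preliminaries}\label{sec:prelim}

\begin{defn}
Let $I=[0,1]$ or $I=\R$. A bijective model with $m$ domains consists of an acyclic diagram on $\{1,\dots,d\}$ and equations $X_j=f_j(X_{\PA_j},E_j)$, where $f_j(x,\cdot)$ is an increasing diffeomorphism from a fixed interval onto $I$. The $f_j$ are the same in all domains. In domain $i$ the noises $E_j$ are independent, with positive densities $q^i_j$.
\end{defn}

For continuous $f_j$, taking $f_j(x,\cdot)$ increasing loses nothing, since $E_j$ can be replaced by $-E_j$. We describe a mechanism by its inverse $E_j=u_j(X)$. The function $u_j$ is defined on $I^d$ and depends only on $x_j$ and $x_{\PA_j}$. The density in domain $i$ is $p^i=\prod_j q^i_j(u_j)\,\partial_ju_j$, and $p^i_S$ denotes the marginal density of $X_S$. We observe $n$ independent samples from each domain.

\begin{defn}
The shift curve of node $j$ is $a_j=(\log (q^i_j/q^1_j))_{i=2}^m$, taken up to an additive constant in $\R^{m-1}$.
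\end{defn}

This is the density-vectorization of \citet{jsk} in logarithmic coordinates. Since the Jacobians cancel,
\begin{equation}\label{eq:L}
L(x):=\Big(\log\frac{p^i(x)}{p^1(x)}\Big)_{i=2}^m=\text{const}+\sum_j a_j(u_j(x)).
\end{equation}

Let $\osc_r g$ be the supremum of $|g(x)-g(x')|$ over $x,x'\in[0,1]^d$ that differ only in coordinate $r$. The \emph{strength} of an edge $r\to c$ is $\osc_r u_c$. The \emph{Markov blanket} of a node consists of its parents, its children and their other parents. We write $|a\wedge b|$ for the area spanned by two vectors. The $C^s$ norm bounds all partial derivatives of order at most $s$. The constants $C$ and $c_0>0$, and those in $O(\cdot)$, may change from line to line. They depend only on $m$ and the parameters in the assumptions, never on $d$, $n$ or the failure probability $\delta\in(0,1/3)$.

\section{Identification Result}\label{sec:id}

We begin with $I=[0,1]$. We reparametrize each noise so that $f_j(0,t)=t$. Thus $E_j$ is the value that $X_j$ would take if its parents were zero. We also set $a_j(0)=0$.

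\begin{assm}[regularity]\label{as:reg}
Every Markov blanket has at most $k$ nodes. For an integer $s\ge2$ and all $j$, we have $\partial_ju_j\ge1/M$, and $\|u_j\|_{C^s}$, $\|a_j\|_{C^s}$, $\|\log q^1_j\|_{C^{s-1}}$ are at most $M$.
\end{assm}

\begin{assm}[variability]\label{as:var}
Every shift curve satisfies $|a_j(t)-a_j(t')|\ge|t-t'|/M$. In addition, one of the following holds for all arguments in $[0,1]$.
\begin{itemize}
\item[(E)] For every edge $r\to c$, \ $|a_r(t)+a_c(v)-a_r(t')-a_c(v')|\ge(|t-t'|+|v-v'|)/M$.
\item[(N)] For every node $j$, \ $|a_j'(t)\wedge a_j'(t')|\ge|t-t'|/M$.
\end{itemize}
We put $\gamma=1$ under (E) and $\gamma=s/(s+1)$ under (N).
\end{assm}

In words, (E) says that the likelihood ratios of two adjacent noises determine their values. Condition (N) says that each shift curve bends, and it allows all nodes to undergo the same shift. Either condition can hold with $m=3$, whatever $d$ is.

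For example, (E) holds for exponential tilts $a_j(t)=\theta_jt$ when adjacent nodes have non-parallel $\theta_j\in\R^2\setminus\{0\}$. For (N), take the post-nonlinear model $X_j=1/(1+\exp(-g_j(X_{\PA_j})-E_j))$, with arbitrary $g_j\in C^s$ and logistic noise at any three distinct locations. After our reparametrization, $a^i_j(t)=-2\log\frac{1+b_it}{1+b_1t}$ with distinct $b_i>-1$, and
\[
|a_j'(t)\wedge a_j'(t')|=\frac{4\,|(b_2-b_1)(b_3-b_1)(b_3-b_2)|\;|t-t'|}{\prod_{i=1}^3(1+b_it)(1+b_it')}.
\]

\subsection{Mechanisms on the Faces of the Cube}

Let $x^A$ be $x$ with the coordinates outside $A$ set to zero, and let $x^{-j}$ be $x$ with coordinate $j$ set to zero. The function $\ell_j(x)=L(x)-L(x^{-j})$ is determined by the observed distributions. By \eqref{eq:L},
\begin{equation}\label{eq:ell}
\ell_j(x)=a_j(u_j(x))+\sum_{c:\,j\to c}\big[a_c(u_c(x))-a_c(u_c(x^{-j}))\big].
\end{equation}
Bijectivity forces $u_c=0$ when $x_c=0$, whatever the parents of $c$ are. So the term of a child vanishes on the face $x_c=0$. (Using extreme values to switch off a term recalls identification at infinity in selection models; see \citealp{heckman}.) In particular, $\ell_j(t\mathbf e_j)=a_j(t)$ on the $j$-th coordinate axis. If $A$ contains $j$ and none of its children, then $\ell_j(x^A)=a_j(u_j(x^A))$ lies on the shift curve. The key fact is a stable converse.

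\begin{prop}\label{prop:face}
Let Assumptions~\ref{as:reg} and~\ref{as:var} hold, and let $j\in A$ and $\eps>0$. If $\ell_j(x^A)$ is within $\eps$ of the curve $a_j([0,1])$ for every $x$, then
\[
|\ell_j(x^A)-a_j(u_j(x^A))|\le C_1\eps^\gamma\qquad\text{for every }x.
\]
\end{prop}

In words, if $\ell_j$ stays on the shift curve over a whole face, then its position on the curve is the true noise value. The children cannot imitate a different mechanism.

\begin{thm}[stability]\label{thm:stab}
Suppose that two models, with possibly different diagrams, satisfy Assumption~\ref{as:reg} and the same alternative of Assumption~\ref{as:var}. Then for every $j$,
\[
\|u_j-\tilde u_j\|_\infty\le C\,\|\ell_j-\tilde\ell_j\|_\infty^{\gamma}.
\]
\end{thm}

Hence the distributions determine all mechanisms and all edges of positive strength. Taking $k=d-1$ covers arbitrary diagrams.

\subsection{Unbounded Case}

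When $I=\R$ there are no faces, and we use ranks instead. Let $F^i_{j|S}(x)$ be the conditional distribution function of $X_j$ given $X_S$ in domain $i$. We now make each noise uniform on $(0,1)$ in domain~1, so that $u_j=F^1_{j|\PA_j}$. Edge strength is still measured on $[0,1]^d$, which after rescaling can be any fixed box.

\begin{assm}\label{as:reg2}
Every node has at most $k$ parents. There is a nondecreasing function $M(\cdot)\ge1$ with the following property. For all $i$, $j$, $T\ge1$ and $S\not\ni j$ with $|S|\le2k$, on $[-T,T]^d$ the $C^s$ norms of $F^i_{j|S}$ and $p^i_S$ and the mean $\E^1[\,|X_j|\mid X_S=x_S]$ are at most $M(T)$, while $\partial_jF^i_{j|S}$ and $p^i_S$ are at least $1/M(T)$.
\end{assm}

Put $R_1=M(1)^4$, $R_2=4M(1)^3M(R_1)$ and $R=R_2+2$.

\begin{assm}\label{as:var2}
There are $\kappa>0$ and an integer $\mu$ with $4\le\mu\le s/2$ such that, for all $j$ and $t\in u_j([-R,R]^d)$, the matrix with columns $a_j'(t),\dots,a_j^{(\mu)}(t)$ has fourth largest singular value at least $\kappa$.
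\end{assm}

This requires $m\ge5$. For smooth models with analytic noise densities, it holds for some $\mu$ and $\kappa$ as soon as each noise has four log-ratios that are linearly independent modulo constants. An example is logistic noise at any five distinct locations, since the shifted log-densities have different complex singularities.

\begin{defn}
The discordance of $X_r$ given $X_S$ is
\[
D(r,S)=\max_i\sup_{x,x'\in[-R,R]^d}\min\big\{F^1_{r|S}(x)-F^1_{r|S}(x'),\;F^i_{r|S}(x')-F^i_{r|S}(x)\big\}.
\]
\end{defn}

It measures how far two domains disagree on the order of conditional ranks. It is zero when $S$ contains $\PA_r$ and no descendant of $r$, because each $F^i_{r|S}$ is then an increasing function of $u_r$.

\begin{prop}\label{prop:rank}
Let Assumptions~\ref{as:reg2} and~\ref{as:var2} hold, and let $r\to c$ be an edge. Let $W\supseteq\PA_c\setminus\{r\}$ be a set of at most $2k-1$ nodes, other than $r$, that precede $c$ in a topological order. Then
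\[
\osc_ru_c\le C\,D(r,W\cup\{c\})^{1-(2\mu-1)/s}.
\]
\end{prop}

In words, reversing an edge creates a discordance almost proportional to its strength. Behind this is the classical bound of three on the rank of a planar 4-web \citep{bol}, which \citet{gyotoku} applied to analytic maps that preserve independence exactly. We need a quantitative form that also covers degenerate webs, and we prove it directly.

\subsection{Fewer Domains}

\begin{prop}\label{prop:few}
In each case below there is a model $X\to Y$ and a model $Y\to X$, with $X$ and $Y$ dependent, that induce the same distribution in every domain.
\begin{itemize}
\item[(i)] $I=[0,1]$, $m=2$, Assumption~\ref{as:reg} holds, and every shift curve is $a_j(t)=t$.
\item[(ii)] $I=\R$, $m=4$, the models are analytic, and $a_j',a_j'',a_j'''$ are linearly independent everywhere for every node.
\end{itemize}
\end{prop}

So on the cube it is not enough that every noise changes between two domains. On the real line, ``fourth'' cannot be replaced by ``third'' in Assumption~\ref{as:var2}.

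\section{Algorithm}\label{sec:alg}

On the cube the algorithm treats each node $j$ separately. It first estimates $\ell_j$ and then reads off $u_j$. If a step is undefined, it returns $\hat u_j=0$.

\subsection{Estimating $\ell_j$}

Let $h$ be the smallest reciprocal of an integer with $h^{2s+k+1}\ge\log(nd/\delta)/n$. Divide the cube into cells of side $h$. Let $\Pi$ be the $L^2$ projection onto the functions that are, on each cell, polynomials of degree less than $s$ in each variable. For $|S|\le k+1$, estimate $\Pi p^i_S$ by replacing its coefficients in the cellwise Legendre basis with sample means. Let $\hat p^i_S$ be this estimate, frozen at the centres of subcells of side $h^{s+1}$. All suprema below are then maxima of $n^{O(k)}$ values.

For $B\not\ni j$ with $|B|\le k$, put $\hat g^i_B=\hat p^i_{B\cup\{j\}}/\hat p^i_B$. Say that $B$ \emph{covers} $B'$ if, for all $i$ and $x$,
\[
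\min_{x'}\hat g^i_B(x')-C_0h^s\le\hat g^i_{B'}(x)\le\max_{x'}\hat g^i_B(x')+C_0h^s,
\]
where $x'$ ranges over the points that agree with $x$ on $B'\cup\{j\}$. Choose a set $B$ that covers every $B'$, and put
\[
\hat\ell_j(x)=\Big(\log\frac{\hat g^i_B(x)\,\hat g^1_B(x^{-j})}{\hat g^1_B(x)\,\hat g^i_B(x^{-j})}\Big)_{i=2}^m .
\]

\begin{prop}\label{prop:est}
Under Assumption~\ref{as:reg} there are constants $C_0,C_2,h_0$ such that, if $h\le h_0$, then $\max_j\|\hat\ell_j-\ell_j\|_\infty\le C_2h^s$ with probability at least $1-\delta$.
\end{prop}

Two features make this rate sharp. Testing a candidate neighborhood against additional variables, in the manner of \citet{bms}, would involve marginals of dimension $2k+1$, whereas covering uses dimension $k+1$. Also, the densities have only $s-1$ derivatives, but their leading biases cancel in $\hat\ell_j$.

\subsection{Inference}

Given $\hat\ell_j$ and a tolerance $\eps$, put $\hat a_j(t)=\hat\ell_j(t\mathbf e_j)$ and $\sigma=C_1(4\eps)^\gamma+2\eps$.
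\begin{enumerate}
\item Call a set $A\ni j$ with $|A|\le k+1$ \emph{admissible} if $\hat\ell_j(x^A)$ is within $2\eps$ of $\hat a_j([0,1])$ for every $x$.
\item Choose an admissible $A$ such that $|\hat\ell_j(x^{A'})-\hat\ell_j(x^{A'\cap A})|\le\sigma$ for every admissible $A'$ and every $x$.
\item Let $\hat u_j(x)$ be a minimizer of $|\hat a_j(t)-\hat\ell_j(x^A)|$ over $t\in[0,1]$.
\end{enumerate}

\begin{prop}\label{prop:inf}
Let Assumptions~\ref{as:reg} and~\ref{as:var} hold. If $\hat\ell_j$ is continuous or a step function, and $\|\hat\ell_j-\ell_j\|_\infty\le\eps$, then Step 2 succeeds and $\|\hat u_j-u_j\|_\infty\le C\eps^\gamma$.
\end{prop}

Running these steps with $\eps=C_2h^s$ gives our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:var} hold. The algorithm uses $(nd)^{O(k)}$ operations, and with probability at least $1-\delta$,
\[
\max_j\|\hat u_j-u_j\|_\infty\le\rho:=C\Big(\frac{\log(nd/\delta)}{n}\Big)^{\gamma s/(2s+k+1)} .
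\]
On the same event, the edges $r\to c$ with $r\neq c$ and $\osc_r\hat u_c>2\rho$ all belong to the true diagram, and they include every edge of strength greater than $4\rho$.
\end{thm}

Minimizing $|\hat u_j(x)-t|$ over $x_j$ estimates $f_j(x_{\PA_j},t)$ within $2M\rho$. Under (E), a diagram whose edges have strength at least $\lambda$ is recovered exactly from $C\lambda^{-2-(k+1)/s}\log(d/(\lambda\delta))$ samples per domain.

\subsection{Unbounded Case}

Here we remove sinks one at a time, as \citet{ml} and others do, but with a test based on discordance. Suppose that $\hat F^i_{j|S}$ is within $\eps$ of $F^i_{j|S}$ on $[-R,R]^d$ for all $|S|\le2k$, and compute $\hat D$ from these estimates. Start with $V=\{1,\dots,d\}$. Find $r\in V$ and $S\subseteq V\setminus\{r\}$ with $|S|\le k$ such that
\begin{itemize}
\item[(a)] $\osc_c\hat F^1_{r|S}>6\eps$ for every $c\in S$;
\item[(b)] $\hat D(r,S')\le2\eps$, and $|\hat F^1_{r|S'}-\hat F^1_{r|S}|\le2\eps$ on $[-R,R]^d$, whenever $S\subseteq S'\subseteq V\setminus\{r\}$ and $|S'|\le2k$.
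\end{itemize}
Report $S$ as the parent set of $r$, delete $r$ from $V$, and repeat.

\begin{thm}\label{thm:five}
Let Assumptions~\ref{as:reg2} and~\ref{as:var2} hold, and let every edge have strength at least $\lambda\in(0,1]$. With the estimates given in the appendix, this procedure uses $(nd)^{O(k)}$ operations. It returns the true diagram with probability at least $1-\delta$ whenever
\[
n\ge C\lambda^{-(2s+2k)/(s-2\mu+1)}\log\frac{d}{\lambda\delta}.
\]
\end{thm}

Only the number of parents is bounded here. The exponent of $1/\lambda$ tends to the parametric value $2$ as $s\to\infty$.

\section{Lower Bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $m\ge3$, $s\ge2$, $k\ge1$, $d\ge k+1$, $n\ge\log d$ and $M\ge M_0(m,k,s)$. Put
\[
\lambda=c_0\Big(\frac{\log d}{n}\Big)^{s/(2s+k+1)}.
\]
There is a finite family of models that satisfy Assumptions~\ref{as:reg} and~\ref{as:var}, with both (E) and (N), and whose edges all have strength at least $\lambda$, with the following properties. Every estimator has $\max_j\|\hat u_j-u_j\|_\infty\ge\lambda$ with probability at least $1/8$ under some member. Every estimator of the diagram errs with probability at least $1/8$ under some member.
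\end{thm}

Thus under (E) the exponent in Theorem~\ref{thm:main} is optimal, both for the mechanisms and for the diagram. No fixed number of further domains improves it. If the diagram were known, $u_j$ could be obtained from $F^1_{j|\PA_j}$, an $s$-smooth regression function of at most $k$ covariates, with the classical exponent $s/(2s+k)$ \citep{stone}. Discovering the diagram therefore costs one dimension.

\subsection{Limitations}

Theorem~\ref{thm:main} needs regularity up to the boundary of the cube. This excludes additive noise on $\R$, to which only Theorem~\ref{thm:five} applies. Noise that is Gaussian in every domain is covered by neither theorem, so the population results of \citet{mont} and \citet{ml} are not special cases of ours. We do not claim that the exponents under (N) or in Theorem~\ref{thm:five} are optimal. The thresholds depend on the constants in the assumptions, and the algorithms are designed for the proofs and have not been tested on data.

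\section{Conclusion}

Three domains allow a smooth, sparse bijective model on a cube to be learned uniformly, in polynomial time, from a number of samples logarithmic in the number of variables. Under condition (E), the minimax exponent is that of nonparametric regression with one extra dimension. Five domains give recovery of the diagram for unbounded variables. Adapting to unknown smoothness and finding the exact rate in the unbounded case remain open.

\appendix
\section*{Appendix}

\begin{lem}\label{lem:proj}
On a fixed cube of dimension $q\le2k+1$, the projection $\Pi$ has the following properties.
\begin{itemize}
\item[(a)] It commutes with integrating out a coordinate and with adding a dummy coordinate.
\item[(b)] $\|\Pi g-g\|_\infty\le Ch^t\|g\|_{C^t}$ for $t\le s$.
\item[(c)] $\|\Pi(g_1g_2)-\Pi g_1\,\Pi g_2\|_\infty\le Ch^s\|g_1\|_{C^{s-1}}\|g_2\|_{C^{s-1}}$.
\item[(d)] Let $X$ have density $p\le C$ on the cube, let $Z\in[0,1]$, and put $g(x)=\E[Z\mid X=x]\,p(x)$. Let $\hat g$ have as its coefficient on each basis function $\varphi$ the sample mean of $Z\varphi(X)$. If $nh^{2s+q}\ge\log(nd/\delta)$, then with probability at least $1-\delta$ we have $\|\hat g-\Pi g\|_\infty\le Ch^s$ simultaneously for any $(nd)^{O(k)}$ prescribed pairs $(X,Z)$. This remains true after freezing $\hat g$ on the subcells.
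\end{itemize}
\end{lem}

\begin{proof}
The operator $\Pi$ is a tensor product of one-dimensional projections that fix constants and preserve integrals, which gives (a). It acts cell by cell, is bounded in the supremum norm uniformly in $h$, and fixes polynomials of degree less than $s$. Taylor's formula then gives (b).

Part (c) is a commutator estimate like that of \citet{cet}. Normalize both norms to one and fix $x$. Subtracting constants from $g_1,g_2$ does not change the commutator, so assume $g_1(x)=g_2(x)=0$. On the cell of $x$, each factor is $O(h)$ and lies within $O(h^{s-1})$ of its Taylor polynomial of degree $s-2$. Hence $g_1g_2$ is within $O(h^s)$ of a polynomial of degree less than $s$ that vanishes at $x$, and $\Pi(g_1g_2)(x)=O(h^s)$. By (b), $\Pi g_1(x)\,\Pi g_2(x)=O(h^{2s-2})=O(h^s)$.

For (d), we have $|\varphi|\le Ch^{-q/2}$ and $\E\varphi(X)^2\le C$. Bernstein's inequality and a union bound make every coefficient error at most $C(\sqrt{t/n}+h^{-q/2}t/n)$, with $t=\log(nd/\delta)$. Only $s^q$ basis functions are nonzero on a cell, so $\|\hat g-\Pi g\|_\infty\le Ch^s$. On each cell $\hat g$ is then a bounded polynomial of bounded degree, so its gradient is $O(1/h)$. Freezing therefore changes it by $O(h^s)$.
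\end{proof}

\subsection*{Proof of Proposition~\ref{prop:face}}

By \eqref{eq:ell}, it suffices to show $|u_c(x)-u_c(x^{-j})|\le C\eps^\gamma$ for every $x=x^A$ and every child $c\in A$ of $j$. This is trivial unless $\eps$ is small. Fix a topological order, and let $z$ be $x$ with all coordinates after $c$ set to zero. Then $u_c(z)=u_c(x)$ and $u_c(z^{-j})=u_c(x^{-j})$.

Compare \eqref{eq:ell} at $z$ and at $z^{-c}$. The terms of $j$ and of the children before $c$ do not involve $z_c$. The terms of the children after $c$ vanish at both points, and the term of $c$ vanishes at $z^{-c}$. Writing $v=u_c(z^{-j})$ and $\eta=u_c(z)-v$, we get
\[
\ell_j(z)-\ell_j(z^{-c})=a_c(v+\eta)-a_c(v).
\]
Both points lie on the face. So $\ell_j(z)$ and $\ell_j(z^{-c})$ are within $\eps$ of some $a_j(t)$ and $a_j(t_0)$, respectively, and
\begin{equation}\label{eq:chord}
|a_c(v+\eta)-a_c(v)-a_j(t)+a_j(t_0)|\le2\eps .
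\end{equation}
Under (E), this gives $|\eta|\le2M\eps$, as required.

Now assume (N). Vary $z_c$ and keep the other coordinates fixed, so that $t_0$ can be kept fixed. By Assumption~\ref{as:reg}, $\eta$ becomes a function of $v\in[0,1]$ with bounded $C^s$ norm, and $\eta(0)=\eta(1)=0$. From \eqref{eq:chord} we get $|t-t_0|\le C(|\eta|+\eps)$, and then by Taylor's formula
\[
\eta\,a_c'(v)=(t-t_0)\,a_j'(t_0)+O(\eta^2+\eps).
\]
Let $\tau$ be the unit vector along $a_j'(t_0)\ne0$, and put $\omega(v)=|a_c'(v)\wedge\tau|$. The last display gives $|\eta|\,\omega\le C(\eta^2+\eps)$. If $v^*$ minimizes $\omega$, then
\[
|v-v^*|/M\le|a_c'(v)\wedge a_c'(v^*)|\le C(\omega(v)+\omega(v^*))\le2C\omega(v).
\]
Therefore, for a constant $K$,
\begin{equation}\label{eq:fold}
|\eta(v)|\,|v-v^*|\le K(\eta(v)^2+\eps).
\end{equation}

Put $b=\eps^{1/(s+1)}$. For small $\eps$ we have $b\le1/4$ and $b^2>4K^2\eps$. On the set $\{v\in[0,1]:|v-v^*|\ge b\}$, inequality \eqref{eq:fold} then rules out $|\eta(v)|=|v-v^*|/(2K)$. Each component of this set contains $0$ or $1$, where $\eta$ vanishes. By continuity, $|\eta(v)|<|v-v^*|/(2K)$ on the whole set. There \eqref{eq:fold} gives $|\eta|\le2K\eps/b=2Kb^s$.

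The set contains one of the intervals $v^*\pm[b,2b]$. The Taylor polynomial of $\eta$ at $v^*$ of degree $s-1$ is thus $O(b^s)$ on that interval. By rescaling and equivalence of norms on polynomials, it is $O(b^s)$ on $[v^*-b,v^*+b]$ as well. Hence $\|\eta\|_\infty\le Cb^s=C\eps^{s/(s+1)}$. \qed

\subsection*{Proof of Proposition~\ref{prop:rank}}

Let $\eps>0$ be at least $D(r,W\cup\{c\})$. We may assume that $\eps$ is small. Condition throughout on $X_W=w\in[0,1]^W$, and write $(X,Y)=(X_r,X_c)$. Put
\[
u(x,y)=u_c,\qquad \nu^i(x,y)=F^i_{r|W\cup\{c\}},\qquad \nu=\nu^1 .
\]
Let $\xi(\cdot,y)$ be the inverse of $\nu(\cdot,y)$. The derivative of $u$ along a level curve $y\mapsto(\xi(v,y),y)$ of $\nu$ is
\[
J=u_y-u_x\nu_y/\nu_x .
\]
Let $Q=[-R_2,R_2]^2$, $c_1=M(1)^{-3}$ and $\eta=\min\{c_1/(4R_1),\,1/(2M(R))\}$.

\medskip\noindent\emph{Claim 1: $J\ge\eta$ at some point of $Q$.}

In domain 1, $U=u(X,Y)$ is uniform and independent of $X$, and $Y>0$ exactly when $U>u(X,0)$. For $|x|\le1$, both $u(x,0)$ and $1-u(x,0)$ are at least $1/M(1)$. Also $\mathbb P(|X|\le1)\ge2/M(1)$. Hence
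\[
\E[(U-\tfrac12)\mathbf 1_{Y>0}]=\tfrac12\E[u(X,0)(1-u(X,0))]\ge c_1,
\qquad \E[(U-\tfrac12)\mathbf 1_{Y\le0}]\le-c_1 .
\]
By Markov's inequality, $\mathbb P(|Y|>R_1)\le c_1$. So there are $y_-\le0<y_+$ in $[-R_1,R_1]$ with
\[
c_1\le\E[U\mid Y=y_+]-\E[U\mid Y=y_-]=\int_0^1\big[u(\xi(v,y_+),y_+)-u(\xi(v,y_-),y_-)\big]dv .
\]
The integrand is at most one, so it is at least $c_1/2$ for some $v\in[c_1/4,1-c_1/4]$. By the mean value theorem, $J\ge c_1/(4R_1)$ at $(\xi(v,y),y)$ for some $|y|\le R_1$. Markov's inequality for $X$ given $Y=y$ gives $|\xi(v,y)|\le R_2$.

\medskip\noindent\emph{Claim 2: if $J\ge\eta$ at $(x_0,y_0)\in Q$, then $|u_x(x_0,y_0)|\le C\eps^{1-(2\mu-1)/s}$.}

Let $z,z'\in[-R+1,R-1]^2$ satisfy $\nu(z)=\nu(z')$. Increasing the first coordinate of $z$ by $2M(R)\eps$ raises $\nu$ by more than $\eps$. The definition of $D$ then gives $\nu^i(z')\le\nu^i(z)+C\eps$. By symmetry, $|\nu^i(z)-\nu^i(z')|\le C\eps$.

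Put $v_0=\nu(x_0,y_0)$. Use the coordinates $(v,y)$ on a square of constant side centred at $(v_0,y_0)$, so small that its image lies in $[-R+1,R-1]^2$ and $J\ge\eta/2$ on it. Let $\Phi^i(v,y)=\nu^i(\xi(v,y),y)$. The difference $\Phi^i(v,y)-\Phi^i(v,y_0)$ is $O(\eps)$ and has bounded $C^s$ norm. By the interpolation inequality $\|g\|_{C^3}\le C\|g\|_\infty^{1-3/s}\|g\|_{C^s}^{3/s}$, its $C^3$ norm is $O(b^{s-3})$, where $b=\eps^{1/s}$.

Now $\partial_v\Phi^i=p^i(x\mid y)/p^1(x\mid y)$ is bounded above and below. Put $\psi(v)=(\log\partial_v\Phi^i(v,y_0))_{i\ge2}$. Then $(\log[p^i(x\mid y)/p^1(x\mid y)])_{i\ge2}$ differs from $\psi(\nu(x,y))$ by $O(b^{s-3})$ in $C^2$. By Bayes' rule, the same vector equals $a_c(u(x,y))$ plus a function of $x$ plus a function of $y$. Applying $\partial_x\partial_y$ gives
\begin{equation}\label{eq:web}
a_c''(u)\,u_xu_y+a_c'(u)\,u_{xy}=\psi''(\nu)\,\nu_x\nu_y+\psi'(\nu)\,\nu_{xy}+O(b^{s-3}).
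\end{equation}

Restrict to the level curve $\nu=v_0$. Since $J\ge\eta/2$, it can be parametrized by $t=u$ on an interval of constant length centred at $t_0=u(x_0,y_0)$. Let $\alpha(t)$ be the value of $u_xu_y$ there. By Assumption~\ref{as:reg2}, both $\alpha$ and $a_c$ have bounded $C^{s-1}$ norm on this interval.

The four leading left singular vectors of the matrix in Assumption~\ref{as:var2} at $t_0$ span a four-dimensional space. Choose in it orthonormal vectors $\theta_1,\theta_2$ that are orthogonal to $\psi'(v_0)$ and $\psi''(v_0)$. Put $\beta_l=\theta_l\cdot a_c'$ and $\Omega=\beta_1\beta_2'-\beta_2\beta_1'$. By \eqref{eq:web}, $\alpha\beta_l'+u_{xy}\beta_l=O(b^{s-3})$ for $l=1,2$. Eliminating $u_{xy}$ gives
\begin{equation}\label{eq:wr}
\alpha\,\Omega=O(b^{s-3}).
\end{equation}

The derivatives of $\beta_1,\beta_2$ of orders $0,\dots,\mu-1$ at $t_0$ form a $2\times\mu$ matrix with both singular values at least $\kappa$. After an invertible linear change, the two functions therefore vanish at $t_0$ to exact orders $o_1<o_2\le\mu-1$. So $\Omega$ vanishes to exact order $o_1+o_2-1\le2\mu-4$. The quantity $\max_{l\le2\mu-4}|\Omega^{(l)}(t_0)|$ is thus a positive continuous function of the derivatives of $\beta_1,\beta_2$ of order at most $2\mu-3$. These are bounded and satisfy the closed condition on singular values, so they range in a compact set. Hence the maximum is at least $c_0$.

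Let $P_1,P_2$ be the Taylor polynomials of $\alpha,\Omega$ at $t_0$ of degree $s-4\ge2\mu-4$. Take supremum norms on $[t_0-b,t_0+b]$. The remainders are $O(b^{s-3})$, so $\|P_1P_2\|\le Cb^{s-3}$ by \eqref{eq:wr}. By rescaling and compactness in the space of polynomials of bounded degree,
\[
\|P_1P_2\|\ge c_0\|P_1\|\,\|P_2\|,\qquad \|P_2\|\ge c_0b^{2\mu-4}.
\]
Hence $|\alpha(t_0)|\le Cb^{s-2\mu+1}$. Since $u_y\ge1/M(R)$, Claim 2 follows.

\medskip
Let $\eta_0=1/(2M(R)^3)$. At a point of $Q$ with $|u_x|<\eta_0$ we have $J\ge\eta$, so Claim 2 applies. For small $\eps$, the relatively open subset $\{|u_x|<\eta_0\}$ of $Q$ therefore equals the closed subset $\{|u_x|\le C\eps^{1-(2\mu-1)/s}\}$. It is nonempty by Claims 1 and 2, so it is all of $Q\supseteq[0,1]^2$. Integrating in $x$, taking the supremum over $y$ and $w$, and letting $\eps$ decrease to $D(r,W\cup\{c\})$ completes the proof. \qed

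\subsection*{Proof of Proposition~\ref{prop:few}}

In both cases we give a diffeomorphism $(x,v)\mapsto(z,y)$ that sends a product law to a product law in every domain. Here $v$ is the noise of $X\to Y$ and $z$ is the noise of $Y\to X$.

(i) Let $H(t)=t+\eta\sin2\pi t$ with small $\eta>0$, and put
\[
z=H^{-1}\big(H(x+v)-H(v)\big),\qquad y=x+v-z .
\]
Since $H(t+1)=H(t)+1$, this map fixes the boundary of $[0,1]^2$ pointwise. It is $C^1$-close to the identity. So it is a diffeomorphism of the square, $y$ is increasing in $v$ for fixed $x$, and $x$ is increasing in $z$ for fixed $y$. When $x+v=z+y$ is held fixed, $H'(z)\,dz=H'(v)\,dx$. Hence the law $H'(v)\,dx\,dv$ is sent to $H'(z)\,dz\,dy$. This is domain 1.

For domain 2, multiply both laws by $e^{x+v}=e^{z+y}$ and normalize. All four shift curves are the identity. If $y$ did not depend on $x$, we would have $y=v$ and $z=x$, and $H$ would be additive, which it is not.

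(ii) We use the generalized Matsumoto--Yor map \citep{cs,lw} in logarithmic coordinates. With $\phi(t)=\log\frac{1+2e^t}{1+e^t}$, put
\[
y=v+\phi(x+v),\qquad z=x-\phi(x+v).
\]
The Jacobian is one, and $x=z+\phi(z+y)$. Since $\phi$ is bounded and $\phi'>0$, both mechanisms are increasing bijections of $\R$ that depend on the cause. Direct substitution gives
\[
x+v=z+y,\qquad e^x+e^{-v}=2e^z+e^{-y},\qquad e^{-x}+2e^v=e^{-z}+e^y .
\]
So for $\theta_1,\theta_2>0$, the law with density proportional to
\[
\exp\{\theta_0(x+v)-\theta_1(e^x+e^{-v})-\theta_2(e^{-x}+2e^v)\}
\]
is a product in both coordinate systems. Take four affinely independent values of $\theta$ as the domains. Each shift curve is then an invertible linear image of $(t,e^t,e^{-t})$, whose first three derivatives are independent everywhere. Reparametrizing the noise preserves this property. \qed

\subsection*{Proof of Proposition~\ref{prop:est}}

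\emph{Claim 1: for $|S|\le2k+1$, we have $p^i_S\ge c_0$ and $\|p^i_S\|_{C^{s-1}}\le C$.}

Each factor $q^i_l(u_l)\,\partial_lu_l$ of $p^i$ has these two properties, and at most $|S|(k+1)$ factors involve $x_S$. The product of the remaining factors is a probability density in the coordinates outside $S$, as one sees by integrating in reverse topological order. So $p^i_S$ is an average of products of boundedly many such factors, which proves the claim.

For small $h$, Lemma~\ref{lem:proj}(b) shows that the functions $\Pi p^i_S$ are also bounded above and below. We work on the event of Lemma~\ref{lem:proj}(d), on which $\hat p^i_S=\Pi p^i_S+O(h^s)$ for all $i$ and $|S|\le k+1$. Fix $j$, let $B^*$ be its Markov blanket, and put $g^i=p^i_{B^*\cup\{j\}}/p^i_{B^*}$. This is the conditional density of $X_j$ given all other variables.

\medskip\noindent\emph{Claim 2: $B^*$ covers every set, and any $B$ that covers $B^*$ has $\hat g^i_B=\Pi g^i+O(h^s)$.}

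Drop the index $i$. For a candidate $B$, put $T=B\cup B^*$. Since $p_{T\cup\{j\}}=g\,p_T$, Lemma~\ref{lem:proj}(c) gives $\Pi p_{T\cup\{j\}}=\Pi g\,\Pi p_T+O(h^s)$. Integrate out $x_{B^*\setminus B}$ and divide by $\Pi p_B$ to get
\begin{equation}\label{eq:avg}
\hat g_B(x)=\int\Pi g(x)\,\pi(x_{B^*\setminus B}\mid x_B)\,dx_{B^*\setminus B}+O(h^s),\qquad \pi=\frac{\Pi p_T}{\Pi p_B}.
\end{equation}
By Lemma~\ref{lem:proj}(a), $\pi$ is a conditional probability density, and $\pi\ge c_0$ for some $c_0\in(0,1)$. Taking $B=B^*$ gives $\hat g_{B^*}=\Pi g+O(h^s)$. An average lies between the minimum and the maximum, so $B^*$ covers every set if $C_0$ is large enough.

Suppose that $B$ covers $B^*$. Fix $x_j$ and $x_{B\cap B^*}$, and let $o$ be the oscillation of $\Pi g$ over $x_{B^*\setminus B}$. Write $\pi=c_0+(1-c_0)\pi'$, where $\pi'$ is again a conditional density. This shows that the integral in \eqref{eq:avg} oscillates by at most $(1-c_0)o$ over $x_{B\setminus B^*}$. Covering gives $o\le(1-c_0)o+O(h^s)$, so $o=O(h^s)$. Now \eqref{eq:avg} proves the claim.

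\medskip\noindent\emph{Claim 3: $\hat\ell_j=\ell_j+O(h^s)$.}

We have $g^i(x)/g^i(x^{-j})=p^i(x)/p^i(x^{-j})$. Therefore $g^i=\exp(\ell^i_j)\,w\,g^1$, where $w(x)=g^i(x^{-j})/g^1(x^{-j})$ does not depend on $x_j$. The functions $w$ and $g^1$ are bounded below and bounded in $C^{s-1}$. By \eqref{eq:ell}, $\ell_j$ is bounded in $C^s$. Applying Lemma~\ref{lem:proj}(c) twice, and then (b) to $\exp(\ell^i_j)$, gives
\[
\Pi g^i=\exp(\ell^i_j)\,\Pi w\,\Pi g^1+O(h^s).
\]
With Claim 2, this yields $\log(\hat g^i_B/\hat g^1_B)=\ell^i_j+\log\Pi w+O(h^s)$. Subtract the value at $x^{-j}$. The term $\log\Pi w$ cancels and $\ell_j(x^{-j})=0$, which proves the claim. \qed

\subsection*{Proof of Proposition~\ref{prop:inf}}

Drop the index $j$ from $a$, $u$ and $\ell$, and let $A^*=\PA_j\cup\{j\}$. We have $\|\hat a-a\|_\infty\le\eps$. For every set $A'\ni j$, equation \eqref{eq:ell} gives
\begin{equation}\label{eq:sub}
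\ell(x^{A'\cap A^*})=a(u(x^{A'\cap A^*}))=a(u(x^{A'})).
\end{equation}
In particular, $A^*$ is admissible. If $A'$ is admissible, then $\ell(x^{A'})$ is always within $4\eps$ of $a([0,1])$. Proposition~\ref{prop:face} then gives
\begin{equation}\label{eq:adm}
|\ell(x^{A'})-a(u(x^{A'}))|\le\sigma-2\eps .
\end{equation}
By \eqref{eq:sub} and \eqref{eq:adm}, $A^*$ satisfies the condition of Step 2, so that step succeeds.

Let $A$ be the chosen set. Taking $A'=A^*$ in Step 2 and using \eqref{eq:sub} gives $|a(u(x))-a(u(x^A))|\le\sigma+2\eps$. Together with \eqref{eq:adm} for $A$, this yields $|\hat\ell(x^A)-a(u(x))|\le3\sigma$. The minimum in Step 3 is thus at most $3\sigma+\eps$, so $|a(\hat u(x))-a(u(x))|\le7\sigma$. By Assumption~\ref{as:var}, $|\hat u(x)-u(x)|\le\min\{1,7M\sigma\}\le C\eps^\gamma$. \qed

\subsection*{Proof of Theorems~\ref{thm:stab} and~\ref{thm:main}}

For Theorem~\ref{thm:stab}, run Steps 1--3 on the input $\ell_j$ with any $\eps>\|\ell_j-\tilde\ell_j\|_\infty$. Proposition~\ref{prop:inf} applies to both models, so the same output is within $C\eps^\gamma$ of $u_j$ and of $\tilde u_j$. Now let $\eps$ decrease.

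For Theorem~\ref{thm:main}, if $h$ is undefined or exceeds $h_0$, then $\rho\ge1$ for a suitable $C$ and there is nothing to prove. Otherwise Propositions~\ref{prop:est} and~\ref{prop:inf} give the error bound. The statement about edges follows from $|\osc_r\hat u_c-\osc_ru_c|\le2\rho$. For each node the algorithm compares $d^{O(k)}$ pairs of sets, each on a grid of $n^{O(k)}$ points. \qed

\subsection*{Proof of Theorem~\ref{thm:five}}

Choose $h$ as before, with exponent $2s+2k$ in place of $2s+k+1$. Apply Lemma~\ref{lem:proj}(b) and (d) on $[-R,R]^S$ with $Z=1$, and with $Z=\mathbf 1_{X_j\le y}$ for $y$ in a grid of mesh $h^s$. This estimates $p^i_S$ and $F^i_{j|S}\,p^i_S$ within $O(h^s)$. Let $\hat F^i_{j|S}$ be the ratio of the two estimates, with $x_j$ rounded to the grid. With probability at least $1-\delta$, all these ratios have error at most
\[
\eps=C\big(\log(nd/\delta)/n\big)^{s/(2s+2k)},
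\]
and then $|\hat D-D|\le2\eps$. They are step functions, so the operation count is as above. The assumed bound on $n$ makes $h$ small and ensures that $\lambda>8\eps$ and $\lambda>C(4\eps)^{1-(2\mu-1)/s}$, with the constant of Proposition~\ref{prop:rank}.

Suppose inductively that $V$ contains the parents of all its members. If $r$ has no child in $V$, then $(r,\PA_r)$ passes (a) because $\lambda>8\eps$. It passes (b) because $F^i_{r|S'}=F^i_{r|\PA_r}$ for every set $S'$ tested. So some pair passes.

Now let $(r,S)$ be any pair that passes, and suppose that $r$ has a child in $V$. Fix a topological order. Let $c$ be the last node among $S$ and the children of $r$ in $V$. Then $c$ comes after $r$. Put
\[
W=(S\cup\PA_c)\setminus\{r,c\},\qquad S'=W\cup\{c\}.
\]
Since $c\in S$ or $r\in\PA_c$, we have $|S'|\le2k$. All of $W\cup\{r\}$ precedes $c$. There are two cases.
\begin{itemize}
\item If $r\to c$ is an edge, then (b) gives $D(r,S')\le4\eps$. By Proposition~\ref{prop:rank} the edge has strength less than $\lambda$, a contradiction.
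\item Otherwise $c\in S$, and $X_c$ is independent of $X_r$ given $X_W$. So $F^1_{r|S'}$ does not depend on $x_c$. By (b), $\hat F^1_{r|S}$ is within $3\eps$ of it, which contradicts (a).
\end{itemize}
Hence $r$ has no child in $V$. Taking $S'=S\cup\PA_r$ in (b) gives $|\hat F^1_{r|S}-u_r|\le3\eps$. Then (a) forces $S\subseteq\PA_r$, and $\lambda>6\eps$ forces $\PA_r\subseteq S$. Deleting $r$ preserves the inductive hypothesis. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Form $N=\lfloor d/(k+1)\rfloor$ independent blocks of $k+1$ nodes, and leave the other nodes isolated. All noises are uniform in domain 1. The $l$-th node of a block has shift curve
\[
a(t)=(t,\;2lt+t^2/2,\;0,\dots,0),
\]
and isolated nodes use $l=1$. This determines $q^i\propto\exp(a^i)$. Condition (N) holds because $|a'(t)\wedge a'(t')|=|t-t'|$. The chords of the $l$-th curve have slopes in $[2l,2l+1]$. These intervals are separated, so (E) holds for any two nodes of a block.

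Name the coordinates of a block $(z,x,y)$, with $z\in[0,1]^{k-1}$. Fix a smooth $\chi\neq0$ with compact support in $(-\frac12,\frac12)^{k+1}$ and $\|\chi\|_{C^{s+1}}\le\frac12$. For $h\le1$ put
\[
\zeta(z,x,y)=h^{s+1}\chi\big(((z,x,y)-\tfrac12\mathbf 1)/h\big).
\]
Each $z$-variable equals its own noise. The block is either
\[
\text{forward: } u_X=x,\ \ u_Y=y+\zeta_x,\qquad\text{or}\qquad\text{backward: } u_X=x+\zeta_y,\ \ u_Y=y .
\]
In a forward block, $Y$ is a child of all other nodes of the block. In a backward block, $X$ is. Both satisfy our normalization, and they satisfy Assumption~\ref{as:reg} for $M\ge M_0$. Since $\zeta$ vanishes near the boundary, every edge has strength at least $c_0h^s$. The two versions of $u_Y$ differ by at least $c_0h^s$ in the supremum norm.

The two versions have the same Jacobian $1+\zeta_{xy}$. In each domain their densities therefore agree outside a cube of volume $h^{k+1}$, and have ratio $1+O(h^s)$ inside it. So their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is at most $Ch^{2s+k+1}$.

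Let model $0$ have all blocks forward. For $b=1,\dots,N$, let model $b$ have only block $b$ backward. Let $P_b$ be the law of the data under model $b$. Take $h=c_0(\log d/n)^{1/(2s+k+1)}$ with a small constant. Since $\log d\le C\log\max\{N,2\}$,
\[
\mathrm{KL}(P_b\,\|\,P_0)\le Cmnh^{2s+k+1}\le\tfrac1{10}\log\max\{N,2\}.
\]

We use \citet[Theorem~2.5]{tsy}: if $N\ge2$ and these divergences are at most $\alpha\log N$ with $0<\alpha<1/8$, then every test among $P_0,\dots,P_N$ errs under some $P_b$ with probability at least
\[
\frac{\sqrt N}{1+\sqrt N}\Big(1-2\alpha-\sqrt{2\alpha/\log N}\Big).
\]
For $\alpha=1/10$ this exceeds $1/8$. For $N=1$, Pinsker's inequality gives the same conclusion.

The models have distinct diagrams. If the constant in $\lambda$ is small enough, their edges have strength at least $\lambda$, and any two of them are at distance at least $2\lambda$ in $\max_j\|u_j-\tilde u_j\|_\infty$. An estimate with error less than $\lambda$, or a correct diagram, would thus identify $b$. This proves both statements. \qed

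\end{document}
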